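\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 1.0in]{geometry}

\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\lam}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\mle}{\preccurlyeq}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Convexity of Bivariate Sparse Regularization by an Integral Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Selesnick and Bayram that
their non-separable non-convex bivariate penalty keeps a least squares objective function convex.
The penalty is defined by four formulas on four regions of the plane,
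and the original proof matches derivatives up to second order where the regions meet.
We show that the four formulas are the values of a single integral.
The theorem then follows by slicing an area in two ways,
and no partial derivative is computed.
The proof covers every penalty and parameter value of the original theorem,
including the singular case.
The integral also gives a three-line proof that the penalty lies between two separable ones.
\end{abstract}

\section{Introduction}

A penalty for sparse regularization serves two competing aims.
It should grow slowly, so that large signal values are not underestimated;
and it should leave the objective function convex, so that a global minimizer can be found.
The two can be reconciled by letting the curvature of the data fidelity term
offset the concavity of the penalty \cite{Blake, Nikolova}.

A separable penalty with identical terms can draw only on the smallest curvature,
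which is zero when the observation matrix is singular.
Selesnick and Bayram \cite{SB} constructed a non-separable penalty of two variables
that draws on each of two principal curvatures in full.
Their main theorem states that the resulting objective function is convex.

In this paper, we prove that theorem from two elementary lemmas.
The first writes the concave part of the penalty, and the quadratic that offsets it, as
\[
	\int_0^\infty \sigma\bigl( w(x, \tau) \bigr) \, d\tau
	\qquad \text{and} \qquad
	\int_0^\infty w(x, \tau) \, d\tau ,
\]
with the same explicit convex function $ w $ in both.
The second says that $ \int_0^\infty \eta( w(x, \tau) ) \, d\tau $ is convex in $ x $
whenever $ \eta $ is continuous and non-decreasing with $ \eta(0) = 0 $.
The theorem is the case $ \eta(t) = t + \sigma(t) $.

\subsection{Basic problem statement}

The objective function of bivariate sparse regularization is
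\begin{equation}
	\label{eq:f}
	f(x) = \half \norm{ y - H x }_2^2 + \lam \, \psi(x; a),
	\qquad x \in \RR^2,
\end{equation}
where $ \lam > 0 $ and $ \psi $ is the penalty of \cite{SB}, recalled in Sec.~\ref{sec:pen}.
It is assumed that $ H\tr H = K(\gamma) $, where
\begin{equation}
	\label{eq:K}
	K(\gamma) = \half
	\begin{bmatrix}
		\gamma_1 + \gamma_2 & \gamma_1 - \gamma_2 \\
		\gamma_1 - \gamma_2 & \gamma_1 + \gamma_2
	\end{bmatrix},
	\qquad
	\half x\tr K(\gamma) \, x
	= \frac{\gamma_1}{4} (x_1 + x_2)^2 + \frac{\gamma_2}{4} (x_1 - x_2)^2 .
\end{equation}
The problem is to show that $ f $ is convex when $ 0 \le a_i \le \gamma_i / \lam $ for $ i = 1, 2 $.
This is the content of Theorems 1 and 2 of \cite{SB},
and it is extended to $ N $ variables in Theorems 4 and 6 there.
We prove these four statements, and also Theorem 3 of \cite{SB},
without using any result of that paper.

\subsection{Related work}

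The proof in \cite{SB} is the only earlier proof of the theorem known to us.
It tabulates five partial derivatives on each of four regions,
checks that values, first derivatives, and second derivatives agree along the common boundaries,
and bounds the Hessian region by region.
It could be shortened using the results of Bauschke, Lucet, and Phan \cite{BLP}
on piecewise-defined convex functions.
Second derivatives would then not need to be matched,
but one would still have to prove convexity of the pieces and to match their values and gradients.
The proof below has none of these steps.

Later work developed other non-separable penalties that preserve convexity \cite{SF, GMC, ZY}.
Closest in spirit to this paper is Selesnick's derivative-free proof
for the generalized minimax-concave penalty \cite{GMC}.
That penalty is defined through an infimal convolution with a quadratic,
so the objective function is a maximum of convex functions by construction.
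Its scalar form is the minimax-concave penalty,
whereas \cite{SB} allows a general scalar penalty (e.g., logarithmic, rational, or arctangent).
The framework of Zhang and Yamada \cite{ZY} is much broader,
but it too requires that the penalty be presented through an infimal convolution,
which the penalty of \cite{SB} is not.

Our tools are classical:
the epigraph criterion for convexity \cite[Ch.~3]{BV}
and the layer-cake formula \cite[Theorem 1.13]{LL}.
The subtraction of $ \abs{t} $ from a scalar penalty is taken from \cite{PS, SB}.
Definitions \ref{def:S} and \ref{def:psi} are those of \cite{SB},
and so are the short reductions of Theorems \ref{thm:f}, \ref{thm:N}, and \ref{thm:filt} to Theorem \ref{thm:g}.
To our knowledge, the integral formula of Lemma \ref{lemma:int},
and the proofs of Theorems \ref{thm:g} and \ref{thm:bounds} based on it, are new.

\subsection{Notation}

We set $ (t)_+ = \max\{ t, 0 \} $.
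For symmetric matrices, $ A \mle B $ means that $ B - A $ is positive semidefinite.
A vector $ x \in \RR^N $ is extended by zeros, so that $ x_0 = x_{N+1} = 0 $.

\section{Univariate Penalties}
\label{sec:pen1}

The construction starts from a family of penalties $ \phi( \, \cdot \, ; b) \colon \RR \to \RR $ with $ b \ge 0 $.
We use the following part of assumptions P1--P10 of \cite{SB}.
\begin{enumerate}
\item[(i)]
$ \phi( \, \cdot \, ; 1) $ is even and continuous, with $ \phi(0; 1) = 0 $.
\item[(ii)]
$ \phi( \, \cdot \, ; 1) $ is twice differentiable on $ (0, \infty) $,
with $ -1 \le \phi''(t; 1) \le 0 $ there and $ \phi'(0^+; 1) = 1 $.
\item[(iii)]
$ \phi(t; b) = \phi(b t; 1) / b $ for $ b > 0 $, and $ \phi(t; 0) = \abs{t} $.
\end{enumerate}

\begin{defn}
\label{def:s}
Let $ s(t; b) = \phi(t; b) - \abs{t} $.
Let $ \sigma(t) = \phi'(t; 1) - 1 $ for $ t > 0 $, and let $ \sigma(0) = 0 $.
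\end{defn}

By (ii), the function $ \sigma $ is continuous on $ [0, \infty) $, and
\begin{equation}
	\label{eq:mono}
	-\sigma(t) \ \text{ and } \ t + \sigma(t) \ \text{ are non-decreasing.}
\end{equation}
By (i) and (iii),
\begin{equation}
	\label{eq:sint}
	s(t; b) = \int_0^{\abs{t}} \sigma(b u) \, du ,
	\qquad b \ge 0 .
\end{equation}
A change of variable in \eqref{eq:sint} gives
\begin{equation}
	\label{eq:scale}
	s(\kappa t; b) = \kappa \, s(t; \kappa b),
	\qquad \kappa \ge 0 .
\end{equation}

\section{Bivariate Concave Function}
\label{sec:concave}

We now recall the function from which the penalty is built.

\begin{defn}
\label{def:S}
For non-zero $ a = (a_1, a_2) $ with $ a_i \ge 0 $, put
$ \alpha = (a_1 + a_2)/2 $ and $ r = (a_1 - a_2)/(a_1 + a_2) $, and let
\begin{equation}
	\label{eq:S}
	S(x; a) =
	\begin{cases}
		s( x_1 + r x_2 ; \alpha ) + (1 - r) \, s( x_2 ; a_1 ), \quad & x_2 (x_1 - x_2) \ge 0
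		\\
		s( r x_1 + x_2 ; \alpha ) + (1 - r) \, s( x_1 ; a_1 ), & x_1 (x_1 - x_2) \le 0
		\\
		s( r x_1 + x_2 ; \alpha ) + (1 + r) \, s( x_1 ; a_2 ), & x_1 (x_1 + x_2) \le 0
		\\
		s( x_1 + r x_2 ; \alpha ) + (1 + r) \, s( x_2 ; a_2 ), & x_2 (x_1 + x_2) \le 0 .
	\end{cases}
\end{equation}
For $ a = 0 $, let $ S(x; 0) = 0 $.
\end{defn}

The four cases can be merged by soft-thresholding the sum and the difference of $ x_1 $ and $ x_2 $
at a common level $ \tau \ge 0 $.
Define
\begin{equation}
	\label{eq:w}
	w(x, \tau) =
	\frac{a_1}{2} \bigl( \abs{ x_1 + x_2 } - \tau \bigr)_+
	+
	\frac{a_2}{2} \bigl( \abs{ x_1 - x_2 } - \tau \bigr)_+ .
\end{equation}
Each term is a maximum of three linear functions of $ (x, \tau) $,
so $ w $ is continuous and \emph{jointly convex}.
It is also non-negative, non-increasing in $ \tau $, and zero for $ \tau \ge \norm{x}_1 $.
The next two lemmas hold for all $ a_1, a_2 \ge 0 $; their proofs make up the Appendix.

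\begin{lemma}
\label{lemma:int}
For every $ x \in \RR^2 $,
\begin{equation}
	\label{eq:int}
	S(x; a) = \int_0^\infty \sigma\bigl( w(x, \tau) \bigr) \, d\tau ,
	\qquad
	\half x\tr K(a) \, x = \int_0^\infty w(x, \tau) \, d\tau .
\end{equation}
\end{lemma}

\begin{lemma}
\label{lemma:cvx}
Let $ \eta \colon [0, \infty) \to \RR $ be continuous and non-decreasing, with $ \eta(0) = 0 $.
Then
\[
	x \mapsto \int_0^\infty \eta\bigl( w(x, \tau) \bigr) \, d\tau
\]
is a convex function on $ \RR^2 $.
\end{lemma}

Both functions in \eqref{eq:mono} qualify as $ \eta $.
The first shows that $ S $ is concave.
The second gives the main result.

\begin{theorem}
\label{thm:g}
Let $ \lam > 0 $ and $ 0 \le a_i \le \gamma_i / \lam $ for $ i = 1, 2 $.
Then
\begin{equation}
	\label{eq:g}
	g(x) = \half x\tr K(\gamma) \, x + \lam \, S(x; a)
\end{equation}
is convex on $ \RR^2 $.
\end{theorem}

\begin{proof}
Since $ K(\gamma) = K(\gamma - \lam a) + \lam K(a) $, Lemma \ref{lemma:int} gives
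\[
	g(x) = \half x\tr K(\gamma - \lam a) \, x
	+ \lam \int_0^\infty \eta\bigl( w(x, \tau) \bigr) \, d\tau ,
	\qquad \eta(t) = t + \sigma(t).
\]
The quadratic is convex by \eqref{eq:K}, because $ \gamma_i - \lam a_i \ge 0 $.
The integral is convex by \eqref{eq:mono} and Lemma \ref{lemma:cvx}.
\end{proof}

Note that the critical case $ a_i = \gamma_i / \lam $ and the singular case $ \gamma_1 \gamma_2 = 0 $
need no separate treatment.

\section{Bivariate Penalties}
\label{sec:pen}

The penalty is obtained by adding the $ \ell_1 $ norm to $ S $.

\begin{defn}
\label{def:psi}
For $ a = (a_1, a_2) $ with $ a_i \ge 0 $, let $ \psi(x; a) = S(x; a) + \norm{x}_1 $.
\end{defn}

For example, the logarithmic penalty $ \phi(t; 1) = \log(1 + \abs{t}) $ has $ 1 + \sigma(t) = 1/(1+t) $,
and Lemma \ref{lemma:int} gives
\[
	\psi(x; a) = \int_0^{\norm{x}_1} \frac{ d\tau }{ 1 + w(x, \tau) } .
\]

\begin{theorem}
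\label{thm:f}
Let $ H\tr H = K(\gamma) $ and $ 0 \le a_i \le \gamma_i / \lam $ for $ i = 1, 2 $.
Then $ f $ in \eqref{eq:f} is convex for every $ y $.
\end{theorem}

\begin{proof}
With $ g $ as in Theorem \ref{thm:g}, we have
$ f(x) = g(x) + \lam \norm{x}_1 - y\tr H x + \half \norm{y}_2^2 $,
and each term is convex.
\end{proof}

The integral also shows how the penalty depends on its parameters.
In \cite{SB}, the following bounds are obtained from four separate inequalities for $ s $.

\begin{theorem}
\label{thm:bounds}
The penalty $ \psi(x; a) $ is non-increasing in each $ a_i \ge 0 $.
In particular, with $ a_{\min} = \min\{a_1, a_2\} $ and $ a_{\max} = \max\{a_1, a_2\} $,
\[
	\phi(x_1; a_{\max}) + \phi(x_2; a_{\max})
	\le \psi(x; a) \le
	\phi(x_1; a_{\min}) + \phi(x_2; a_{\min}).
\]
\end{theorem}

\begin{proof}
The function $ w $ is non-decreasing in each $ a_i $ and $ \sigma $ is non-increasing,
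so the first claim follows from \eqref{eq:int}.
For $ a = (b, b) $, Definition \ref{def:S} gives $ S(x; a) = s(x_1; b) + s(x_2; b) $,
that is, $ \psi(x; a) = \phi(x_1; b) + \phi(x_2; b) $.
Now compare with $ b = a_{\max} $ and $ b = a_{\min} $.
\end{proof}

\section{Sparse Reconstruction}

For a signal $ x \in \RR^N $ and a matrix $ H $ with $ N $ columns,
the penalty is applied to each pair of neighboring samples:
\begin{equation}
	\label{eq:F}
	F(x) = \half \norm{ y - H x }_2^2 + \frac{\lam}{2} \sum_{n=1}^{N+1} \psi( z_n ; a ),
	\qquad z_n = (x_{n-1}, x_n), \quad \lam > 0 .
\end{equation}
For completeness, we carry Theorem \ref{thm:g} over to $ F $, following \cite{SB}.

\subsection{Convexity condition}

\begin{theorem}
\label{thm:N}
Let $ P $ be the symmetric tridiagonal $ N \times N $ matrix
with $ p_0 $ on the diagonal and $ p_1 $ on the two adjacent diagonals.
Suppose $ P \mle H\tr H $ and
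\[
	0 \le a_1 \le (p_0 + 2 p_1) / \lam,
	\qquad
	0 \le a_2 \le (p_0 - 2 p_1) / \lam .
\]
Then $ F $ is convex.
\end{theorem}

\begin{proof}
Take $ \gamma = (p_0 + 2 p_1, \, p_0 - 2 p_1) $, so that $ g $ in \eqref{eq:g} is convex by Theorem \ref{thm:g}.
By \eqref{eq:K},
\[
	z_n\tr K(\gamma) \, z_n = p_0 ( x_{n-1}^2 + x_n^2 ) + 4 p_1 x_{n-1} x_n ,
\]
and the sum of these terms over $ n $ is $ 2 x\tr P x $.
Also $ \sum_n \norm{z_n}_1 = 2 \norm{x}_1 $.
Therefore
\[
	F(x) = \half \sum_{n=1}^{N+1} g(z_n) + \half x\tr ( H\tr H - P ) \, x
	+ \lam \norm{x}_1 - y\tr H x + \half \norm{y}_2^2 ,
\]
and each term is convex.
\end{proof}

\subsection{Sparse deconvolution}

Let $ H x $ now be the full convolution of $ x $ with a summable impulse response,
whose frequency response is $ H(\om) $.

\begin{theorem}
\label{thm:filt}
Suppose $ P(\om) = p_0 + 2 p_1 \cos \om $ satisfies $ P(\om) \le \abs{ H(\om) }^2 $ for all $ \om $.
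Then $ F $ is convex whenever $ 0 \le a_1 \le P(0) / \lam $ and $ 0 \le a_2 \le P(\pi) / \lam $.
\end{theorem}

\begin{proof}
Let $ X(\om) $ be the Fourier transform of $ x $.
By Parseval's identity,
\[
	x\tr ( H\tr H - P ) \, x
	= \frac{1}{2\pi} \int_{-\pi}^{\pi} \bigl( \abs{ H(\om) }^2 - P(\om) \bigr) \abs{ X(\om) }^2 \, d\om
	\ge 0 .
\]
Theorem \ref{thm:N} applies, since $ P(0) $ and $ P(\pi) $ equal $ p_0 + 2 p_1 $ and $ p_0 - 2 p_1 $, respectively.
\end{proof}

\section{Conclusion}

The piecewise penalty of Selesnick and Bayram is a single integral over a threshold level.
In this form, the convexity of the objective function comes from the monotonicity of $ t + \sigma(t) $,
while the concavity of $ S $ and the separable bounds come from the monotonicity of $ \sigma $.

The twice continuous differentiability of $ S $, on which the original proof rests,
is neither used nor reproved here.
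Even the second derivative of $ \phi $ served only to establish \eqref{eq:mono}.
Hence all five theorems remain true for $ \phi(t; b) = \abs{t} + s(t; b) $
with $ s $ defined by \eqref{eq:sint},
for any continuous $ \sigma $ satisfying $ \sigma(0) = 0 $ and \eqref{eq:mono}.
One example is $ \sigma(t) = -\min\{t, 1\} $.
It gives the minimax-concave penalty, which is not smooth enough for the assumptions of \cite{SB}.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lemma:int}}

\begin{proof}
The second identity follows from \eqref{eq:K} and $ \int_0^\infty ( \abs{t} - \tau )_+ \, d\tau = t^2 / 2 $.

The first identity is trivial for $ a = 0 $.
For $ a \neq 0 $, we show that each line of \eqref{eq:S} equals the integral on its own region.
(In particular, the lines agree where the regions overlap.)
Three substitutions leave $ w $ unchanged.
Swapping $ x_1 $ and $ x_2 $ exchanges lines 1 and 2, and lines 3 and 4, together with their regions.
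Negating $ x_2 $ while swapping $ a_1 $ and $ a_2 $ negates $ r $, and so exchanges lines 1 and 4 in the same way.
Negating $ x $ preserves every line, since $ s $ is even.
It therefore suffices to treat line 1 for $ x_1 \ge x_2 \ge 0 $.
In this case
\[
	w(x, \tau) =
	\begin{cases}
		\alpha \, ( x_1 + r x_2 - \tau ), & 0 \le \tau \le x_1 - x_2
		\\
		(a_1/2) \, ( x_1 + x_2 - \tau ), \quad & x_1 - x_2 \le \tau \le x_1 + x_2
		\\
		0, & \tau \ge x_1 + x_2 .
	\end{cases}
\]
Using \eqref{eq:sint}, and then \eqref{eq:scale} with $ 1 + r \ge 0 $ and $ (1 + r) \alpha = a_1 $, we obtain
\begin{align*}
	\int_0^\infty \sigma\bigl( w(x, \tau) \bigr) \, d\tau
	& = \int_{(1+r) x_2}^{x_1 + r x_2} \sigma( \alpha u ) \, du + \int_0^{2 x_2} \sigma( a_1 u / 2 ) \, du
	\\
	& = s( x_1 + r x_2 ; \alpha ) - s\bigl( (1+r) x_2 ; \alpha \bigr) + s( 2 x_2 ; a_1 / 2 )
	\\
	& = s( x_1 + r x_2 ; \alpha ) - (1 + r) \, s( x_2 ; a_1 ) + 2 \, s( x_2 ; a_1 ),
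\end{align*}
which is line 1 of \eqref{eq:S}.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:cvx}}

\begin{proof}
For $ c > 0 $, let
\[
	E_c = \bigl\{ (x, \tau) \in \RR^2 \times [0, \infty) : \ \eta( w(x, \tau) ) \le c \bigr\}.
\]
On a line segment, the convex function $ w $ is largest at an endpoint.
The same then holds for $ \eta(w) $, so the set $ E_c $ is convex.

For fixed $ x $, the function $ \tau \mapsto \eta( w(x, \tau) ) $ is continuous, non-increasing,
and zero for $ \tau \ge \norm{x}_1 $.
It therefore exceeds $ c $ exactly on an interval $ 0 \le \tau < m_c(x) $,
for some $ m_c(x) \in [0, \norm{x}_1] $.
Thus $ E_c = \{ (x, \tau) : \tau \ge m_c(x) \} $ is the epigraph of $ m_c $,
and $ m_c $ is a convex function.

Finally, we compute the area under the graph of $ \tau \mapsto \eta( w(x, \tau) ) $
by vertical and by horizontal slices:
\[
	\int_0^\infty \eta\bigl( w(x, \tau) \bigr) \, d\tau = \int_0^\infty m_c(x) \, dc .
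\]
The left side is finite.
The right side is an integral of convex functions of $ x $, and so it is convex.
\end{proof}

\end{document}
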